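# Exact risk and minimax adaptation in spatial regression for functional data

Claude

*Autonomous unpublished manuscript*

**Titre :** Risque exact et adaptation minimax en régression spatiale pour données fonctionnelles

**Abstract:** A scalar response is regressed on a functional covariate observed on a polynomially $\alpha$-mixing random field. We find the exact order of the worst-case stochastic error of the two-kernel estimator of Ternynck (2014), and the pointwise minimax risk over all estimators. When mixing is slow, every deterministic bandwidth can miss the minimax rate by a power of the sample size. A data-driven bandwidth attains that rate, with no logarithmic loss and no knowledge of the dependence. For exponentially small ball probabilities we also obtain the exact minimax constant.

**Résumé :** Pour un champ $\alpha$-mélangeant, nous déterminons l'ordre exact du risque de l'estimateur à deux noyaux ainsi que le risque minimax ponctuel. Une fenêtre choisie à partir des données atteint ce dernier, ce qui peut être impossible avec une fenêtre déterministe.

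**Keywords:** kernel regression, random field, functional data, minimax risk, bandwidth selection

**AMS subject classifications:** 62G08, 62G20, 62C20, 62M30

## 1. Introduction

When curves are recorded on a geographical grid, those resembling a given curve often come from neighbouring sites. A kernel estimator averages over exactly these curves, so its accuracy depends on how strongly they can cluster. For an estimator with one kernel on the curves and one on the sites, Ternynck (2014) stated the root mean square bound
$$O\big(b+(\hat n\rho^N\varphi(b))^{-1/2}\big).\tag{1}$$
Here $b,\rho$ are the bandwidths, $\hat n$ is the sample size, $N$ is the dimension of the grid and $\varphi$ is the small ball probability. That theorem requires a mixing exponent $\theta>4N$ and a condition tying the bandwidths to $\theta$.

Related consistency results are due to Dabo-Niang et al. (2011, 2021) and Krebs (2017). Bouka (2026) treats nearest neighbours, assuming that the noise field is independent of the covariate field and that indicators of balls have covariances $O(\varphi^2\|\mathbf i-\mathbf j\|^{-a})$. For slowly mixing time series, the closest work is Johannes and Subba Rao (2007), who extend the covariance bounds of Bosq (1998). Lovas and Tukora (2026) give deviation bounds for a median-of-means estimator. Minimax and adaptive results for independent curves appear in Mas (2012), Meister (2016) and Chagny and Roche (2016), and Bertin et al. (2025) adapt to smoothness under weak dependence. To our knowledge, none of these works identifies the best attainable rate when dependence slows estimation down. We do so here.

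Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field. The covariate has law $\mu$ on a separable semi-metric space $(\mathcal E,d)$, the response is real, and $r(X_{\mathbf i})=\mathbb E(Y_{\mathbf i}\mid X_{\mathbf i})$. Fix $x\in\mathcal E$, let $B(x,t)$ be the closed ball, and assume $\varphi(t)=\mu(B(x,t))>0$ for all $t>0$. Sites carry the maximum norm.

The field is observed on $\mathcal I_n=\{1,\dots,n\}^N$, so $\hat n=n^N$. For $\mathbf i_0\in\mathcal I_n$ and $1/n\le\rho\le1$, put
$$V=\{\mathbf i\in\mathcal I_n:\|\mathbf i-\mathbf i_0\|\le n\rho\},\qquad k=|V|\asymp\hat n\rho^N .$$
The window $V$ is a rectangle whose sides lie between $k^{1/N}/2$ and $2k^{1/N}$. It is the whole sample when $\rho=1$. Ternynck's estimator of $r(x)$ is
$$r_{n,b}=\frac{\sum_{\mathbf i\in V}G_{\mathbf i}Y_{\mathbf i}}{\sum_{\mathbf i\in V}G_{\mathbf i}},\qquad G_{\mathbf i}=K_1\Big(\frac{d(x,X_{\mathbf i})}{b}\Big)K_2\Big(\frac{\|\mathbf i-\mathbf i_0\|}{n\rho}\Big).$$
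If the denominator vanishes, we use the mean response over $V$. Using the mean over $\mathcal I_n$, as she does, changes none of our bounds.

To select $b$, fix $A>0$, let $b_j=2^{-j}$, and set $\hat b=b_{\hat\jmath}$, where
$$\hat\jmath=\max\big\{0\le j\le\lceil\log_2k\rceil:\ |r_{n,b_l}-r_{n,b_{l-1}}|\le Ab_l\ \text{ for all }1\le l\le j\big\}.\tag{2}$$

**Remark 1.** Several tools are borrowed.

- Rule (2) is a variant of Lepski's (1990) method, with a threshold set by the bias instead of the variance.
- The weights of Lemma 2 are the cell declustering weights of Journel (1983).
- Lemma 3 plays the role of the Fuk–Nagaev inequality in Rio (2017). Its proof for $\theta<N$ removes sites around a given one, in the spirit of Bolthausen (1982) and Dedecker (1998).
- The lower bounds use a discrete Boolean model (Matheron, 1975) and Le Cam's two-point method.

Section 2 states the theorems, Section 3 makes the rates explicit, and Section 4 concludes. All proofs are in the Appendix.

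## 2. Assumptions and main results

For disjoint finite sets of sites $E,E'$, let $\alpha(E,E')$ be the supremum of $|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|$ over $F\in\sigma(Z_{\mathbf i},\mathbf i\in E)$ and $F'\in\sigma(Z_{\mathbf i},\mathbf i\in E')$. The mixing condition is
$$\alpha(E,E')\le C_5\,\psi(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta}.\tag{3}$$

- **A1:** $C_1\mathbf 1_{[0,1]}\le K_j\le C_2\mathbf 1_{[0,1]}$ for $j=1,2$, with $C_1>0$.
- **A2:** $r$ is Lipschitz with constant $C_3>0$.
- **A3:** For some $\varepsilon\in[0,1]$ and $C_4>1$, we have $\mathbb P(X_{\mathbf i},X_{\mathbf j}\in B(x,t))\le C_4\varphi(t)^{1+\varepsilon}$ for all $\mathbf i\ne\mathbf j$ and $t>0$.
- **A4:** (3) holds with $\psi(m,m')=\min(m,m')$ and $\theta>0$, $\theta\ne N$. We then put $\kappa=1$.
- **A5:** (3) holds with $\psi(m,m')=(m+m'+1)^{\tilde\beta}$, $\tilde\beta\ge1$ and $\theta>N$. We then put $\kappa=\min(\tilde\beta,2)$.
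- **A6:** $|Y_{\mathbf i}|\le M$.
- **A7:** For some $D>1$, $\varphi(t')\le C_6(t'/t)^D\varphi(t)$ whenever $0<t'\le t\le1$.

**Remark 2.** A1–A6 follow Ternynck's numbering. There is no longer a bandwidth condition, the mixing coefficients in A4 need not be summable, and A3 is void when $\varepsilon=0$. Assumption A7 is used only for rule (2). Hölder functions of order $s\le1$ are covered by replacing $d$ with $d^s$.

We assume A1 throughout. Fix $\mu$, the constants above, and one of A4, A5. Let $\mathcal P$ be the class of fields satisfying that assumption, A2, A3 and A6. Let $\mathcal P_0\subset\mathcal P$ be the subclass in which the noise $Y_{\mathbf i}-r(X_{\mathbf i})$ is independent of $X_{\mathbf i}$, as in Ternynck's model. Our upper bounds hold on $\mathcal P$ and our lower bounds on $\mathcal P_0$. The letters $c,C$ denote positive constants depending only on $N$, $A$ and the constants in the assumptions.

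Put $\nu=N/\theta$. For numbers $\varphi,\delta\in(0,1]$, write $u=\varphi^\varepsilon$ and
$$\Gamma(\varphi,\delta)=\frac{u}{(\varphi u)^{\nu}}\Big(\frac u\delta\Big)^{\omega},\qquad\omega=\begin{cases}(2-\kappa)\nu&\text{if }\delta\ge u,\\(\nu-1)_+&\text{if }\delta<u.\end{cases}$$
The rates are expressed through
$$\Delta(b,\delta)=\frac{1+\Gamma(\varphi(b),\delta)}{k\varphi(b)},\qquad\mathcal V(b)=\inf_{0<\delta\le1}\{\delta+\Delta(b,\delta)\},$$
$$h_n=\inf\{h\in(0,1]:\Delta(h,h)\le h^2\},\qquad\inf\emptyset=1.$$

**Theorem 1 (deterministic bandwidths).**

*(i) For all $n,\rho$ and $b>0$,*
$$\sup_{\mathcal P}\|r_{n,b}-r(x)\|_2\le C_3b+C\sqrt{\mathcal V(b)}.$$

*(ii) If $k\varphi(b)\ge1$, some field in $\mathcal P_0$ with $r\equiv0$ satisfies $\mathbb E\,r_{n,b}^2\ge c\min\{1,\mathcal V(b)\}$.*

*(iii) Let $b,\rho$ depend on $n$ with $k\varphi(b)\ge1$, and let $\zeta_n\to0$. There is one field in $\mathcal P_0$, with $r\equiv0$, such that $\mathbb E\,r_{n,b}^2\ge\zeta_n\min\{1,\mathcal V(b)\}$ for infinitely many $n$.*

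**Theorem 2 (minimax risk and adaptation).**

*(i) Every estimator $\hat r$ based on $(Z_{\mathbf i})_{\mathbf i\in V}$ satisfies $\sup_{\mathcal P_0}\|\hat r-r(x)\|_2\ge c\,h_n$.*

*(ii) Under A7, if $A\ge3(C_3+1)$, then*
$$\sup_{\mathcal P}\|r_{n,\hat b}-r(x)\|_2\le C\,h_n .$$

*(iii) If $\theta>N$, the minimax risk over $\mathcal P$ is of order $h_n$ for every $\mu$, without A7.*

Rule (2) uses none of $\theta,\psi,\varepsilon,\varphi$. One estimator is therefore minimax, up to constants, on all the classes in (ii) simultaneously.

The usual analysis bounds each covariance by the smaller of the bounds given by A3 and by mixing (Bosq, 1998; Johannes and Subba Rao, 2007). It leads to the variance term
$$\frac1{k\varphi}+\frac1{k\varphi^2}\sum_{0<\|\mathbf j\|\le2k^{1/N}}\min\big(\varphi^{1+\varepsilon},\|\mathbf j\|^{-\theta}\big),\qquad\varphi=\varphi(b).\tag{4}$$
Section 3 shows that Theorem 1 can improve on (4) by a power of $k$, and Theorem 2 by a further power.

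**Remark 3 (comparison with (1)).**

- If $\theta\ge N(1+1/\varepsilon)$, then $\Gamma\le1$, so (1) holds for all bandwidths and every $\tilde\beta$. For time series, this threshold appears as a sufficient condition in Johannes and Subba Rao (2007).
- The threshold is sharp for the stochastic term. Below it, $\Gamma\ge\varphi^{\varepsilon-(1+\varepsilon)\nu}$ for $\delta\le u$, with a negative exponent. Hence $k\varphi\mathcal V\to\infty$ whenever $\varphi\to0$ and $k\varphi^{1+\varepsilon}\to\infty$.
- Ternynck states (1) for every $\varepsilon\in(0,1]$. However, the choice of $D_{\mathbf n}$ in the proof of her Lemma 4 needs $\varepsilon(N+\varepsilon)>N$. That range is covered by the first point.
- For small $\varepsilon$, (1) is false. Take $\psi=\min$, $\theta=6N$, $\varepsilon=1/10$, $\varphi(t)=t$ on $(0,1]$, $\rho=1/\log n$ and $b=k^{-1/3}$. Her assumptions hold, and (1) gives a mean square error $O(k^{-2/3})$. But $\mathcal V(b)\asymp k^{-23/36}$, so Theorem 1(iii) provides a counterexample.

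## 3. Explicit rates

Let $\mathcal R_n=\inf_{\hat r}\sup_{\mathcal P}\|\hat r-r(x)\|_2$, with $\hat r$ as in Theorem 2(i), and let $k\to\infty$. In this section constants may also depend on $\varphi$.

### 3.1. Polynomial small ball probabilities

**Corollary 1.** *Suppose $\varphi(t)\asymp t^D$ on $(0,1]$ with $D>1$. For $j=1,2$, put*
$$e_j=2+\max\big\{D,\ (1-\varepsilon)D+\nu(1+\varepsilon)D-(2-\kappa)\nu(\varepsilon D-j)_++(\nu-1)_+(j-\varepsilon D)_+\big\}.$$
*If $A\ge3(C_3+1)$, then*
$$\mathcal R_n\asymp\sup_{\mathcal P}\|r_{n,\hat b}-r(x)\|_2\asymp k^{-1/e_1},\qquad\inf_{b>0}\sup_{\mathcal P}\|r_{n,b}-r(x)\|_2\asymp k^{-1/e_2}.$$

In particular, if $\kappa<2$, $\varepsilon D>1$ and $e_2>2+D$, then $e_1<e_2$ and no deterministic bandwidth is minimax.

*Table 1. The exponent $e$ in the rate $k^{-1/e}$ under A4, for $N=2$ and $D=4$. Independent data give $e=6$.*

| $\theta$ | $\varepsilon$ | From (4) | Best deterministic $b$ | Minimax, and rule (2) |
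|---|---|---|---|---|
| 4 | 1/2 | 7 | 7 | 6.5 |
| 5/2 | 1 | 8.4 | 6.8 | 6 |
| 1 | 1 | 20 | 14 | 12 |

### 3.2. Exponential small ball probabilities

For many infinite-dimensional covariates the rate is logarithmic, and dependence acts on the constant.

**Corollary 2.** *Suppose $\log\varphi(t)\sim-c_*t^{-\tau}$ as $t\to0$, with $c_*,\tau>0$. Then*
$$\mathcal R_n\sim C_3\Big(\frac{c_*\chi}{\log k}\Big)^{1/\tau},\qquad\chi=\max\Big\{1,\ 1-\varepsilon+\frac N\theta\big(1+\varepsilon(\kappa-1)\big)\Big\}.$$
*This equivalent is attained by $r_{n,b}$ with a suitable deterministic $b$.*

For Brownian paths in the supremum norm at $x=0$, we have $\tau=2$ and $c_*=\pi^2/8$. Hence $\mathcal R_n\sim C_3\pi\sqrt{\chi/(8\log k)}$.

## 4. Conclusion

We have replaced the upper bound (1) by matching upper and lower bounds, both for the two-kernel estimator and for the estimation problem itself. A fixed bandwidth is vulnerable to rare large clusters of curves near $x$. Rule (2) limits their effect by comparing each estimate with the one at twice the bandwidth.

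The results have the following limits.

- Responses are bounded, and rule (2) needs an upper bound on $C_3$.
- The lower bounds use noise that is independent of the covariate at the same site. They do not cover the smaller model in which the two entire fields are independent.
- The function $\psi$ of A5 is not treated for $\theta\le N$.
- For $\psi=\min$ and $\theta=N$, monotonicity of $\mathcal P$ in $\theta$ gives Corollary 2 exactly, but gives Corollary 1 only up to factors $k^{o(1)}$.

## 5. Appendix

### 5.1. Some preliminary results for the proofs

Write $\mathcal H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $\mathrm{TV}$ be the total variation distance.

**Lemma 1** (Ibragimov, 1962; Tsybakov, 2009, Section 2.4).

*(a) If $\xi,\xi'$ are bounded functions of the field on $E,E'$, then $|\mathrm{Cov}(\xi,\xi')|\le4\|\xi\|_\infty\|\xi'\|_\infty\alpha(E,E')$.*

*(b) $\mathrm{TV}\le\mathcal H$, and $\mathcal H^2$ is subadditive over product measures.*

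For a given $b$, abbreviate $B=B(x,b)$, $\varphi=\varphi(b)$, $u=\varphi^\varepsilon$ and $I_{\mathbf i}=\mathbf 1\{X_{\mathbf i}\in B\}$. Put
$$m_b=\frac{\mathbb E[K_1(d(x,X_{\mathbf i})/b)Y_{\mathbf i}]}{\mathbb E[K_1(d(x,X_{\mathbf i})/b)]}.$$
Then $|m_b|\le M$ and $|m_b-r(x)|\le C_3b$. Letting $b\to0$ gives $|r(x)|\le M$.

The function $\log(\Gamma/\varphi)$ is continuous and piecewise linear in $(\log\varphi,\log\delta)$. Since $0\le\omega\le\nu$, its slopes are $\varepsilon-1-(1+\varepsilon)\nu+\varepsilon\omega\le-\nu$ and $-\omega\in[-\nu,0]$. Thus, for $\varphi'\ge\varphi$ and $\delta'\le\delta$,
$$\frac{\Gamma(\varphi',\delta)}{\varphi'}\le\Big(\frac\varphi{\varphi'}\Big)^\nu\frac{\Gamma(\varphi,\delta)}\varphi,\qquad1\le\frac{\Gamma(\varphi,\delta')}{\Gamma(\varphi,\delta)}\le\Big(\frac\delta{\delta'}\Big)^\nu.\tag{5}$$
In particular, $\Delta$ is nonincreasing in each argument.

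**Declustering.** Given $\delta\in(0,1]$, let $\ell=\lfloor\max(1,\delta/u)^{1/N}\rfloor$ if $\kappa<2$, and $\ell=1$ if $\kappa=2$. Partition $V$ into cells $Q$, its intersections with the cubes of a regular grid of side $\ell$. Put
$$\mathcal N_Q=\sum_{\mathbf i\in Q}I_{\mathbf i},\qquad w_{\mathbf i}=\frac1{\max(1,\mathcal N_Q)}\quad(\mathbf i\in Q),\qquad R=\sum_Q(\mathcal N_Q-1)_+ .$$

**Lemma 2.** *Let $\theta>N$ and $k\varphi\ge1$. Let $\xi_{\mathbf i}$ be a function of $Z_{\mathbf i}$ with $|\xi_{\mathbf i}|\le I_{\mathbf i}$. Put $S=\sum_V\xi_{\mathbf i}$ and $\tilde S=\sum_Vw_{\mathbf i}\xi_{\mathbf i}$. On $\mathcal P$,*
$$|S-\tilde S|\le R,\qquad\mathbb ER\le Ck\varphi\delta,\qquad\mathrm{Var}\,\tilde S\le Ck\varphi\,(1+\Gamma(\varphi,\delta)).$$

**Lemma 3.** *On $\mathcal P$, for all $b>0$ and $t,\delta\in(0,1]$,*
$$\mathbb E\min\{(r_{n,b}-m_b)^2,t^2\}\le C\{t\delta+\Delta(b,\delta)\}.$$

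**Cluster fields.** Given $b>0$ and $\delta\in(0,1]$, let $c_0=\min(1/4,C_4-1,C_5/2)$ and
$$q=\min\Big(1,\frac u\delta\Big),\quad\eta=\begin{cases}\max(\delta,u)&\text{if }\theta>N,\\\delta&\text{if }\theta<N,\end{cases}\quad p=\frac{c_0\eta\varphi}q,\quad H=(\eta\varphi q^{\kappa-1})^{-\nu}.$$
Recall that $\kappa=1$ when $\theta<N$. Substitution gives
$$H\ge1,\qquad q\ge\varphi,\qquad p\le c_0\eta,\qquad pq^2\le c_0\varphi u,\qquad\eta qH=\Gamma(\varphi,\delta).\tag{6}$$

Choose an integer $L\ge1$ with $L^N\le H$, and put $\lambda=p/L^N$. All random choices below are made independently.

1. Each $\mathbf z\in\mathbb Z^N$ carries a *germ* with probability $\lambda$. Each germ has a random *mark*, with a fixed law, and covers $Q_{\mathbf z}=\mathbf z+\{0,\dots,L-1\}^N$.
2. Each site is *selected* with probability $q$. A selected and covered site is *active*. It inherits the mark of the lexicographically first germ covering it.
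3. A site is active with probability $q\{1-(1-\lambda)^{L^N}\}\in[pq/2,pq]$. Write this probability as $\pi\varphi$, so that $c_0\eta/2\le\pi\le c_0\eta$. Draw $X_{\mathbf i}$ from $\mu_1=\mu(\cdot\mid B)$ at active sites, and from $\mu_0=(\mu-\pi\varphi\mu_1)/(1-\pi\varphi)$ elsewhere.
4. Let $Y_{\mathbf i}$ be a fixed function of $X_{\mathbf i}$, of the inherited mark (if any), and of further independent randomness at $\mathbf i$.

The resulting field is strictly stationary, and $X_{\mathbf i}\sim\mu$. It is a function of the marked germs and of independent *site variables*: the selection indicator, one draw from each of $\mu_0$ and $\mu_1$, and the further randomness.

**Lemma 4.** *A cluster field satisfies A3 and*
$$\alpha(E,E')\le C_5|E||E'|^{\kappa-1}\operatorname{dist}(E,E')^{-\theta}.\tag{7}$$
*Hence it satisfies the chosen assumption A4 or A5.*

**Lemma 5.** *There is a constant $h_0\in(0,1]$ such that, for $0<h\le h_0$, $0<a\le C_3$ and every estimator $\hat r$ based on $(Z_{\mathbf i})_{\mathbf i\in V}$,*
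$$\sup_{\mathcal P_0}\mathbb E(\hat r-r(x))^2\ge a^2h^2\Big[1-Ca\Big(h+\frac{h^2}{\Delta(h,h)}\Big)^{1/2}\Big].$$

### 5.2. Proofs

#### 5.2.1. Proof of Theorem 1

(i) Apply Lemma 3 with $t=1$, and use $|r_{n,b}-m_b|\le2M$ and $|m_b-r(x)|\le C_3b$.

(ii) By continuity, either $\Delta(b,\delta)=\delta$ for some $\delta\in(0,1]$, or $\Delta(b,1)>1$. Take that $\delta$ in the first case and $\delta=1$ in the second. Then
$$\min\{\delta,\Delta(b,\delta)\}\ge\tfrac12\min\{1,\mathcal V(b)\}.\tag{8}$$

Build the cluster field with $L=\lfloor\min(H,k\varphi/q)^{1/N}\rfloor$, so that $1\le L^N\le k$. Marks are fair signs. At an active site, $Y_{\mathbf i}$ is $M$ times the inherited mark. At an inactive site, it is $M$ times a new fair sign. By Lemma 4 this field lies in $\mathcal P_0$, and $r\equiv0$.

Let $\mathcal N=\sum_VI_{\mathbf i}$. Split these $\mathcal N$ sites into groups: active sites inheriting from the same germ form one group, and each inactive site forms its own. Denote the group sizes by $n_g$. Averaging over the signs and using A1,
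$$\mathbb E\,r_{n,b}^2\ge(C_1/C_2)^4\,\mathbb E\Big[\mathbf 1\{\mathcal N\ge1\}\,\mathcal N^{-2}\sum_gn_g^2\Big].\tag{9}$$
We bound this below in two ways. Both use Jensen's inequality in the form $\mathbb E[\mathbf 1_F\mathcal N^{-2}]\ge\mathbb P(F)/\mathbb E(\mathcal N\mid F)^2$.

First, let $F_{\mathbf i}$ be the event that $\mathbf i$ is inactive and $X_{\mathbf i}\in B$. Then $\mathbb P(F_{\mathbf i})=(1-\pi)\varphi\ge\varphi/2$, and
$$\mathbb E(\mathcal N\mid F_{\mathbf i})\le1+\frac{k\varphi}{1-\pi\varphi}\le3k\varphi .$$
Since $\sum_gn_g^2\ge\sum_V\mathbf 1_{F_{\mathbf i}}$, (9) is at least $c/(k\varphi)$.

Second, take $\mathbf i,\mathbf j\in V\cap Q_{\mathbf z}$, possibly equal. Let $F_{\mathbf{ijz}}$ be the event that both are selected, $\mathbf z$ carries a germ, and no other germ covers either site. Its probability is at least $q^2\lambda(1-2p)\ge q^2\lambda/2$. Given this event, any other site $\mathbf l$ has $X_{\mathbf l}\in B$ with probability at most $q\mathbf 1\{\mathbf l\in Q_{\mathbf z}\}+pq+\varphi$. Therefore
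$$\mathbb E(\mathcal N\mid F_{\mathbf{ijz}})\le2+qL^N+2k\varphi\le5k\varphi .$$
At most $3^Nk$ cubes $Q_{\mathbf z}$ meet $V$, and $\sum_{\mathbf z}|V\cap Q_{\mathbf z}|=kL^N$. By the Cauchy–Schwarz inequality, there are at least $3^{-N}kL^{2N}$ triples $(\mathbf i,\mathbf j,\mathbf z)$. Since $\sum_gn_g^2\ge\sum\mathbf 1_{F_{\mathbf{ijz}}}$, (9) is at least
$$c\,\frac{q^2\lambda kL^{2N}}{(k\varphi)^2}=c\,c_0\frac{\eta qL^N}{k\varphi}\ge c'\min\Big\{\frac{\Gamma(\varphi,\delta)}{k\varphi},\eta\Big\},$$
by (6). As $\eta\ge\delta$, the two bounds and (8) prove (ii).

(iii) Take an increasing sequence $n_m$, and independent fields $Z^{(m)}$ built as in (ii) for $n=n_m$. Let $J_{\mathbf i}$ be independent labels with $\mathbb P(J_{\mathbf i}=m)=2^{-m}$, $m\ge1$, and put $Z_{\mathbf i}=Z^{(J_{\mathbf i})}_{\mathbf i}$. This field is stationary and has the same marginal law as each $Z^{(m)}$. Conditioning on the labels gives A3.

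Given the labels, apply the coupling in the proof of Lemma 4 independently to each $Z^{(m)}$. The failure probabilities add up to at most the right side of (7), since the sets $\{\mathbf i\in E:J_{\mathbf i}=m\}$ partition $E$. The labels on $E$ and on $E'$ are independent, so (7) also holds unconditionally. Thus $Z\in\mathcal P_0$.

At $n=n_m$, repeat the proof of (ii) with the events defined from $Z^{(m)}$, requiring in addition that $\mathbf i$ and $\mathbf j$ have label $m$. Their probabilities are multiplied by at least $4^{-m}$. The bounds on $\mathbb E(\mathcal N\mid\cdot)$ persist, because a site with another label falls in $B$ with probability $\varphi$. Hence $\mathbb E\,r_{n,b}^2\ge c4^{-m}\min\{1,\mathcal V(b)\}$. It remains to choose $n_m$ with $\zeta_{n_m}\le c4^{-m}$. ∎

#### 5.2.2. Proof of Theorem 2

(i) For $h=\min(h_0,h_n/2)$ we have $\Delta(h,h)>h^2$. Apply Lemma 5 with a small constant $a$.

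In (ii) and (iii) we may assume $h_n<1$, since the error of any weighted mean of the responses is at most $2M$. By monotonicity, $\Delta(h,h)\le h^2$ for all $h\in(h_n,1]$.

(ii) Let $j^*$ be the largest $j$ with $b_j>h_n$, and put $h=b_{j^*}\le2h_n$. Since $h_n\ge k^{-1/2}$, we have $j^*\le\lceil\log_2k\rceil$. Let $F_j=\{|r_{n,b_j}-m_{b_j}|>b_j\}$. Let $\sigma$ be the first $j\in\{0,\dots,j^*\}$ for which $F_j$ occurs, with $\sigma=j^*+1$ if there is none.

Suppose $\sigma\ge1$. For $j<\sigma$ we have $|r_{n,b_j}-r(x)|\le(C_3+1)b_j$. All comparisons in (2) with $l<\sigma$ therefore succeed, so $\hat\jmath\ge\sigma-1$. By (2) again,
$$|r_{n,\hat b}-r(x)|\le(C_3+1)b_{\sigma-1}+A\sum_{l\ge\sigma}b_l\le Cb_\sigma .$$
The final bound also holds when $\sigma=0$. By Markov's inequality and Lemma 3 with $t=b_j$, for any $\delta_j\in(0,1]$,
$$\mathbb E(r_{n,\hat b}-r(x))^2\le Ch^2+C\sum_{j\le j^*}b_j^2\,\mathbb P(F_j)\le Ch^2+C\sum_{j\le j^*}\{b_j\delta_j+\Delta(b_j,\delta_j)\}.$$
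Write $b_j=zh$ with $z=2^{j^*-j}$, and choose $\delta_j=hz^{-(D+1)/2}$. By A7, $\varphi(b_j)\ge z^D\varphi(h)/C_6$. Together with (5), this gives
$$b_j\delta_j=h^2z^{-(D-1)/2},\qquad\Delta(b_j,\delta_j)\le C\big(z^{-D}+z^{-\nu(D-1)/2}\big)\Delta(h,h).$$
The series are geometric and $\Delta(h,h)\le h^2$, so the mean square error is at most $Ch^2$.

(iii) Take $b=\delta=\min(1,2h_n)$. Then $\Delta(b,b)\le b^2$, and in particular $k\varphi\ge1$. Define $\tilde r$ like $r_{n,b}$, with $w_{\mathbf i}G_{\mathbf i}$ in place of $G_{\mathbf i}$. Lemma 2 gives
$$\|\tilde S-\mathbb ES\|_2\le\mathbb ER+(\mathrm{Var}\,\tilde S)^{1/2}\le Ck\varphi\,b .$$
Inequality (10) below then yields $\|\tilde r-r(x)\|_2\le Cb$. The lower bound is (i). ∎

#### 5.2.3. Proof of Lemma 2

The first claim follows by summing over each cell. Let $v=\ell^N$. Then $(v-1)u\le\delta$, $vu\le1$ and $v\le1/\varphi\le k$. Since $(m-1)_+\le m(m-1)/2$ for integers $m\ge0$, A3 gives
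$$\mathbb ER\le\tfrac12C_4k(v-1)\varphi u\le Ck\varphi\delta .$$

Write $\tilde S=\sum_Q\tilde S_Q$, where $|\tilde S_Q|\le\mathbf 1\{\mathcal N_Q\ge1\}$. The variances of these terms sum to at most $k\varphi$. For distinct cells, A3 gives
$$|\mathrm{Cov}(\tilde S_Q,\tilde S_{Q'})|\le(C_4+1)v^2\varphi u .$$
If their grid indices differ by $\mathbf j$ with $\|\mathbf j\|\ge2$, the cells are at distance at least $\ell\|\mathbf j\|/2$. Also $\psi(v,v)\le Cv^\kappa$; recall that $v=1$ when $\kappa=2$. Lemma 1(a) then bounds the same covariance by $Cv^\kappa(\ell\|\mathbf j\|)^{-\theta}$.

For $\theta>N$ and $a,a'>0$, splitting the sum at $\|\mathbf j\|=(a'/a)^{1/\theta}$ shows that
$$\sum_{\mathbf j\ne0}\min(a,a'\|\mathbf j\|^{-\theta})\le Ca^{1-\nu}a'^{\,\nu}.$$
There are at most $4^Nk/v$ cells, and $\ell^{\theta\nu}=v$. Consequently
$$\mathrm{Var}\,\tilde S\le k\varphi+C\frac kv\Big\{v^2\varphi u+(v^2\varphi u)^{1-\nu}v^{\kappa\nu-1}\Big\}\le Ck\varphi\Big\{1+\frac u{(\varphi u)^\nu}v^{-(2-\kappa)\nu}\Big\}.$$
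When $\kappa<2$ we have $v\ge2^{-N}\max(1,\delta/u)$. So in all cases the last term in braces is at most $C\Gamma(\varphi,\delta)$. ∎

#### 5.2.4. Proof of Lemma 3

Let $S_1,S_2$ be the sums over $V$ of $G_{\mathbf i}(Y_{\mathbf i}-m_b)/(2MC_2^2)$ and $G_{\mathbf i}/C_2^2$. Both summands are bounded in absolute value by $I_{\mathbf i}$. Moreover $\mathbb ES_1=0$ and $\mathbb ES_2\ge ck\varphi$.

If $S_2\ge\mathbb ES_2/2$, then $|r_{n,b}-m_b|\le4M|S_1|/\mathbb ES_2$. Otherwise $|r_{n,b}-m_b|\le2M\le4M|S_2-\mathbb ES_2|/\mathbb ES_2$. The same argument applies to $\tilde r$ and the weighted sums. Thus
$$|r_{n,b}-m_b|\le\frac C{k\varphi}\sum_{l=1}^2|S_l-\mathbb ES_l|,\qquad|\tilde r-m_b|\le\frac C{k\varphi}\sum_{l=1}^2|\tilde S_l-\mathbb ES_l|.\tag{10}$$

Let $S=\sum_V\xi_{\mathbf i}$ be either of $S_1,S_2$, and put $\bar S=S-\mathbb ES$ and $T=tk\varphi$. It suffices to prove
$$\mathbb E\min(\bar S^2,T^2)\le Ck\varphi\{T\delta+1+\Gamma(\varphi,\delta)\}.\tag{11}$$
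If $k\varphi<1$, this follows from $T^2\le k\varphi$. Assume $k\varphi\ge1$.

**First case: $\theta>N$.** We have $|\bar S|\le|\tilde S-\mathbb E\tilde S|+R+\mathbb ER$. Hence
$$\min(\bar S^2,T^2)\le2(\tilde S-\mathbb E\tilde S)^2+2T(R+\mathbb ER),$$
and Lemma 2 gives (11).

**Second case: $\theta<N$, so that $\psi=\min$.** Let $f(s)=\max(-T,\min(s,T))$. Then
$$\mathbb E\min(\bar S^2,T^2)\le\mathbb E[\bar Sf(\bar S)]=\sum_{\mathbf i\in V}\mathrm{Cov}(\xi_{\mathbf i},f(\bar S)).$$
Fix $\mathbf i$ and put $L_0=(\delta\varphi)^{-1/\theta}\ge1$. List the sites of $V$ at distance less than $L_0$ from $\mathbf i$, by nondecreasing distance, as $\mathbf j_0=\mathbf i,\mathbf j_1,\dots,\mathbf j_{m-1}$. With $f_l=f(\bar S-\sum_{l'<l}\xi_{\mathbf j_{l'}})$,
$$f(\bar S)=\sum_{l<m}(f_l-f_{l+1})+f_m .$$

The increment $f_l-f_{l+1}$ is bounded in absolute value by $I_{\mathbf j_l}$. It depends only on sites at distance at least $\|\mathbf j_l-\mathbf i\|$ from $\mathbf i$. For $l=0$, its covariance with $\xi_{\mathbf i}$ is at most $2\varphi$. For $l\ge1$, A3 and Lemma 1(a), with $\psi(1,\cdot)=1$, bound this covariance by $C\min(\varphi u,\|\mathbf j_l-\mathbf i\|^{-\theta})$. These last bounds sum to at most
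$$C\min(\varphi uL_0^N,L_0^{N-\theta})=C\varphi\min(u,\delta)(\delta\varphi)^{-\nu}=C\varphi\,\Gamma(\varphi,\delta).$$
Finally, $|\mathrm{Cov}(\xi_{\mathbf i},f_m)|\le4C_5TL_0^{-\theta}=4C_5T\delta\varphi$. Summing over $\mathbf i$ proves (11). ∎

#### 5.2.5. Proof of Lemma 4

A single germ covers two given distinct sites with probability at most $p$. The germs that can cover only the first site are independent of those that can cover only the second. The two activity indicators therefore have covariance at most $pq^2$.

For $B_t=B(x,t)$ we have $0\le\mu_0(B_t)\le\mu_1(B_t)=\min(1,\varphi(t)/\varphi)$. Conditioning on activity and using (6),
$$\mathbb P(X_{\mathbf i},X_{\mathbf j}\in B_t)\le\varphi(t)^2+pq^2\min(1,\varphi(t)/\varphi)^2\le(1+c_0)\varphi(t)^{1+\varepsilon}.$$
This is A3.

Let $\Omega_E$ be the set of $\mathbf z$ such that $Q_{\mathbf z}$ contains a selected site of $E$. The field on $E$ depends only on the site variables of $E$ and on the germ configuration on $\Omega_E$. Resample that configuration independently, and recompute the field on $E'$.

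Given all site variables and the original configuration on $\Omega_E$, the new germ configuration on $\mathbb Z^N$ has the original unconditional law. So the recomputed field on $E'$ has the correct law and is independent of the original field on $E$. It differs from the original field on $E'$ only if an old or a new germ lies in $\Omega_E\cap\Omega_{E'}$.

The sets $\Omega_E$ and $\Omega_{E'}$ are independent. The failure probability of this coupling, which bounds $\alpha(E,E')$, is thus at most
$$2\lambda\sum_{\mathbf z}\mathbb P(\mathbf z\in\Omega_E)\,\mathbb P(\mathbf z\in\Omega_{E'})\le2pq|E|\min(1,q|E'|)\le2pq^\kappa|E||E'|^{\kappa-1}.$$
It is zero when $\operatorname{dist}(E,E')\ge L$. Since $2pq^\kappa=2c_0H^{-1/\nu}\le C_5L^{-\theta}$, (7) follows. Taking $|E|\le|E'|$ gives (3) for either choice of $\psi$. ∎

#### 5.2.6. Proof of Lemma 5

By rescaling $Y$, assume $M=2$. Put $A_0=\max(1,48C_3/c_0)$ and $h_0=1/A_0$, so that $ah\le1/2$. Take $b=h$ and $f=a\,(h-d(x,\cdot))_+$.

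We construct fields in $\mathcal P_0$ with $r=\pm f$ and noise density $g(y)=\frac32(1-|y|)_+^2$. Let $P_\pm$ be their laws on $V$. Integrating $(\hat r-ah)^2+(\hat r+ah)^2\ge2a^2h^2$ against $\min(dP_+,dP_-)$ gives
$$\max_\pm\mathbb E_\pm(\hat r\mp ah)^2\ge a^2h^2\{1-\mathrm{TV}(P_+,P_-)\}.\tag{12}$$

*Step 1: reduction to a biased sign.* Let $e$ have density $g$. For $t\in[0,ah]$ and $s\in(0,1)$, define $y=y_t(s)$ by $\mathbb P(|t+e|>y)=s$, and set
$$\gamma_t(s)=\frac{g(y-t)-g(y+t)}{g(y-t)+g(y+t)}.$$
Put $A_1=1-|y-t|>0$ and $A_2=(1-y-t)_+$. Then $0\le A_1-A_2\le2t$, so
$$0\le\gamma_t(s)=\frac{A_1^2-A_2^2}{A_1^2+A_2^2}\le\frac{4t}{A_1}.$$
If $y\ge t$, then $s\le2\mathbb P(e>y-t)=A_1^3$. If $y<t$, then $A_1\ge1/2$. Hence
$$\gamma_t(s)\le\gamma(s):=\min(1,8ah\,s^{-1/3}),\qquad\bar\gamma:=\int_0^1\gamma\le12ah,\qquad\int_0^1\gamma^2\le192a^2h^2.$$

Suppose that, given $X$, a pair $(U,\Sigma)\in(0,1)\times\{-1,1\}$ has density
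$$\tfrac12\{1\pm\sigma\gamma(s)\mathbf 1_B(X)\}\quad\text{at }(s,\sigma).\tag{13}$$
Let $t=f(X)$. Keep $\Sigma$ with probability $\gamma_t(U)/\gamma(U)$, and otherwise replace it by a fair sign. Let $Y$ be the resulting sign times $y_t(U)$.

Given $(X,U)$, this sign has mean $\pm\gamma_t(U)$; outside $B$ we have $t=0$ and $\gamma_0=0$. So, given $X$, the variable $Y$ has density $g(\cdot\mp f(X))$. The noise is thus independent of $X$, and $|Y|\le3/2$. The rule producing $Y$ from $(X,U,\Sigma)$ is the same under both hypotheses.

*Step 2: independent sites.* Draw $X\sim\mu$, and $(U,\Sigma)$ from (13), independently at each site. We use $(\sqrt z-\sqrt{z'})^2\le(z-z')^2/(z+z')$. Each site then contributes at most $2\varphi\int\gamma^2$ to $\mathcal H^2$. By Lemma 1(b),
$$\mathrm{TV}(P_+,P_-)^2\le Ca^2h^2k\varphi.\tag{14}$$

*Step 3: clustered sites.* Build the cluster field with $\delta=A_0h$ and $L=\lfloor H^{1/N}\rfloor$. Then $\bar\gamma\le c_0\delta/4\le\pi/2$, so $\pi'=(\pi-\bar\gamma)/(1-\bar\gamma)$ lies in $[\pi/2,1]$. The marks are pairs $(U,\Sigma)$ with density
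$$\frac{\gamma(s)(1\pm\sigma)+\pi'(1-\gamma(s))}{2\pi}.$$
An active site uses its inherited pair. An inactive site draws a new pair, with density $(1-\gamma(s))/(2(1-\bar\gamma))$ if $X_{\mathbf i}\in B$ and density $1/2$ otherwise.

Given $X_{\mathbf i}\in B$, the site is active with probability $\pi$, whatever the value of $X_{\mathbf i}$. Since $\pi'+(1-\pi)/(1-\bar\gamma)=1$, the mixture of the two densities is exactly (13). Define $Y_{\mathbf i}$ as in Step 1. By Lemma 4, both fields belong to $\mathcal P_0$.

The hypotheses differ only through the law of the marks. The two mark densities differ by $\gamma(s)/\pi$ in absolute value, and their sum is at least $1/2$. Each position $\mathbf z$ therefore contributes at most $4\lambda\pi^{-2}\int\gamma^2$ to $\mathcal H^2$. At most $C(k+L^N)$ positions can affect $V$. Using (6), $\eta\ge h$ and then (5),
$$\mathrm{TV}(P_+,P_-)^2\le Ca^2\Big(1+\frac kH\Big)\frac{ph^2}{\eta^2}\le Ca^2\Big(h+\frac{h^2k\varphi}{\Gamma(\varphi,h)}\Big).\tag{15}$$

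Use the pair in (14) if $\Gamma(\varphi,h)\le1$, and the pair in (15) otherwise. In both cases $\mathrm{TV}^2\le Ca^2\{h+h^2/\Delta(h,h)\}$, and (12) completes the proof. ∎

#### 5.2.7. Proof of Corollary 1

Assumption A7 holds, and substitution gives $\Delta(h,h^j)\asymp k^{-1}h^{2-e_j}$. So $h_n\asymp k^{-1/e_1}$, and Theorem 2 proves the first claim.

Let $b^*=k^{-1/e_2}$. Theorem 1(i) with $b=b^*$ and $\delta=b^{*2}$ gives the upper bound in the second claim.

For the lower bound, first let $b\le b^*$ and $k\varphi(b)\ge1$. For each $\delta$, either $\delta\ge b^{*2}$ or $\Delta(b,\delta)\ge\Delta(b^*,b^{*2})\asymp b^{*2}$. Hence $\mathcal V(b)\ge cb^{*2}$, and Theorem 1(ii) applies.

For the remaining $b$, take independent sites with $Y=r(X)$ and $r=\min(C_3,M)\min(1,d(x,\cdot))$. Then $r(x)=0$. Condition on $(I_{\mathbf i})_{\mathbf i\in V}$.

- If some $I_{\mathbf i}=1$, the conditional mean of $r_{n,b}$ is at least $(C_1/C_2)^2\,\mathbb E(r(X)\mid X\in B)\ge c\min(b,1)$. Here we used $\varphi(c'\min(b,1))\le\varphi(b)/2$ for a small constant $c'$.
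- If all $I_{\mathbf i}=0$, the conditional mean is at least $\mathbb Er(X)>0$.

This settles $b>b^*$. It also settles $k\varphi(b)<1$, since the second case then has probability at least $(1-1/k)^k\ge1/4$. ∎

#### 5.2.8. Proof of Corollary 2

For each fixed $j>0$, the definition of $\Gamma$ gives
$$k\Delta(h,h^j)=\exp\{(\chi+o(1))c_*h^{-\tau}\}\qquad(h\to0).$$
Indeed, if $\varepsilon>0$, then $u<h^j$ for small $h$, so $\omega=(2-\kappa)\nu$. If $\varepsilon=0$, then $u=1$ and the factor $(u/h^j)^\omega$ is only a power of $h$.

Put $h^*=(c_*\chi/\log k)^{1/\tau}$ and fix $\zeta\in(0,1)$. For $b=(1+\zeta)h^*$, we get $\mathcal V(b)\le b^3+\Delta(b,b^3)=o(b^2)$. Theorem 1(i) then bounds the risk by $(C_3+o(1))b$.

For $h=(1-\zeta)h^*$, we get $\Delta(h,h)\to\infty$. Lemma 5 with $a=C_3$ then gives $\mathcal R_n\ge(C_3-o(1))h$. Letting $\zeta\to0$ slowly enough completes the proof. ∎
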